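Claude

*Autonomous unpublished manuscript*

LETTER

# The Sample Complexity of Gaussian Process Support Estimation in High Dimensions

**Gaussian process clustering estimates the support of a distribution by the set on which the predictive variance is at most its largest value over the training data. In this letter, we ask how many training points are needed before this set contains a new point with high probability. For the squared exponential covariance with fixed hyperparameters and positive noise, and for data in the unit ball of $\mathbb R^d$, the worst-case answer is $\exp(\Theta(\sqrt d\ln d))$. The upper bound holds for every distribution on the ball and uses no margin. The lower bound comes from the uniform distribution on the sphere, whose coverage jumps from 0 to 1 at $\ln N\sim(e/3)\sqrt{ld}\,\ln d$, where $N$ is the sample size and $l$ the inverse squared length scale. The constants in the two exponents differ by a factor of 3. Below the threshold, we also find the order of the margin needed to restore coverage.**

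## 1 Introduction

The predictive variance $\sigma^2$ of a gaussian process (GP) depends only on the training inputs, so it can be used on unlabeled data. Kim and Lee (2007) proposed to estimate the support of a distribution by

$$\{x:\sigma^2(x)\le\theta\},\qquad \theta=\max_{1\le i\le N}\sigma^2(x_i),\tag{1.1}$$

and to take its connected components as clusters. They bounded the probability that a new point has $\sigma^2(x)>\theta+2\gamma$ and concluded that the estimate remains tractable in high dimensions. Their bound, derived from Schölkopf, Platt, Shawe-Taylor, Smola, and Williamson (1999), needs a margin $\gamma>0$, and its leading term carries a factor $\gamma^{-2}$. The clustering algorithm itself uses $\gamma=0$.

Closely related estimates have since been studied as spectral estimators and as Christoffel functions (De Vito, Rosasco, & Toigo, 2014; Pauwels, Bach, & Vert, 2018; Vu, Bachoc, & Pauwels, 2019), mainly with regard to recovering the support or the density. The closest work is that of Devonport, Yang, El Ghaoui, and Arcak (2021). For polynomial features of degree $j$, they show that the rule in equation 1.1 needs $O(\binom{d+2j}{d})$ points at fixed accuracy and confidence. They note that this VC argument does not extend to general kernels, for which they give a PAC-Bayes bound at a level chosen in advance. Tebjou, Frehse, and Chamroukhi (2023) replace the rule by conformal calibration. These results do not determine the dependence of equation 1.1 on the dimension.

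In this letter, we determine that dependence up to a constant in the exponent. We fix the hyperparameters of the squared exponential covariance, with positive noise, take data in the unit ball, and let $N$ and $d$ tend to infinity. Put

$$\Lambda=e\sqrt{ld}\,\ln d,\tag{1.2}$$

and fix $\eta>0$. If $\ln N\ge(1+\eta)\Lambda$, the mass missed by the estimate tends to 0 uniformly over all distributions. For the uniform distribution on the sphere, the missed mass tends to 1 if $\ln N\le(\frac13-\eta)\Lambda$ and to 0 if $\ln N\ge(\frac13+\eta)\Lambda$. Thus no polynomial sample size suffices in the worst case, whereas a subexponential one always does.

The exponent has the following informal explanation. With $N\approx(d/l)^m$ points on the sphere, the GP learns the $D\approx d^m/m!$ polynomials of degree up to $m$. For fixed $m$, this picture is due to Ghorbani, Mei, Misiakiewicz, and Montanari (2021). A training point lowers its own variance by about $(D/N)^2$, while the variance fluctuates from place to place by about $3^mD/N^{3/2}$. New points are rejected until the fluctuation is the larger of the two. This happens at $N\approx D^2/9^m$, that is, at $m\approx(e/3)\sqrt{ld}$. A similar quadratic scale occurs in lower bounds for private covariance estimation (Kamath, Mouzakis, & Singhal, 2022), and the GP covariance is known to reveal membership in the training set (Maciazek, 2026).

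Section 2 reviews the variance function. Section 3 proves the upper bound, and section 4 locates the threshold on the sphere. Section 5 treats positive margins.

## 2 Review of the Variance Function

Fix $l,v_0,v_2>0$ and $v_1\ge0$. The letters $c$ and $C$ denote positive constants that depend only on these four numbers and may change from line to line. All points lie in the closed unit ball of $\mathbb R^d$, and samples may contain repeated points. The covariance and the variance function are

$$K(x,y)=v_0e^{-l|x-y|^2/2}+v_1,\qquad \sigma^2(x)=K(x,x)-\mathbf k^T(\mathbf K+v_2I)^{-1}\mathbf k,\tag{2.1}$$

where $\mathbf K_{ij}=K(x_i,x_j)$ and $\mathbf k_i=K(x,x_i)$. Adding the noise $v_2$ to $\sigma^2$ would shift $\theta$ equally and change no conclusion about coverage. For independent $x_0,\dots,x_N$ with law $P$, the expected missed mass is

$$M_N(P)=\Pr\{\sigma^2(x_0)>\theta\}.\tag{2.2}$$

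Let $\mathcal H=\mathbb R\oplus\bigoplus_{j\ge0}\mathrm{Sym}^j(\mathbb R^d)$, with the usual norm on symmetric tensors. The symmetrized tensor product, written $st$, is commutative and associative, and $|st|\le|s||t|$. With $a_j=l^j/j!$, define

$$\phi(x)=v_2^{-1/2}\Big(\sqrt{v_1},\ \sqrt{v_0}\,e^{-l|x|^2/2}\big(\sqrt{a_j}\,x^j\big)_{j\ge0}\Big).$$

Then $\langle\phi(x),\phi(y)\rangle=K(x,y)/v_2$ and $|\phi(x)|^2=B:=(v_0+v_1)/v_2$. For a sample $S$, put

$$A_S=I+\sum_{z\in S}\phi(z)\phi(z)^T,\qquad h_S(x,y)=\phi(x)^TA_S^{-1}\phi(y),\qquad q_S(x)=h_S(x,x).$$

The matrix inversion lemma gives $\sigma^2=v_2q_S$ for the training sample $S$. Writing $S+z$ for $S$ with $z$ added, it also gives

$$h_{S+z}(x,y)=h_S(x,y)-\frac{h_S(x,z)h_S(z,y)}{1+q_S(z)},\qquad q_{S+z}(z)=F(q_S(z)),\tag{2.3}$$

where $F(s)=s/(1+s)$. In particular, $0\le q_{S+z}\le q_S\le B$.

The effective number of features is measured by

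$$D=\min_{j\ge0}\left\{\binom{d+j}{j}+Na_{j+1}\right\}.$$

For large $d$, we set $m=\lfloor\ln N/\ln(d/l)\rfloor$. Taking $j=m$ above, we have

$$(d/l)^m\le N<(d/l)^{m+1},\qquad D\le CNa_m(1+m/d)^m.\tag{2.4}$$

The next two lemmas are versions of standard estimates.

**Lemma 1.** *Let $A=I+\int\phi\phi^T\,d\omega$, where $\omega$ is a positive measure on the unit ball of mass at most $2N$. Then $\operatorname{tr}(I-A^{-1})\le CD$. In particular, at most $CD$ eigenvalues of $A$ exceed 2.*

**Proof.** Split $\mathcal H$ after degree $j$. The low part has dimension $1+\binom{d+j}{j}$, and there we use $I-A^{-1}\preceq I$. On the high part, we use $I-A^{-1}\preceq A-I$. The high part of $\phi(x)$ has squared norm at most $Ba_{j+1}$, because $e^{-s}\sum_{i>j}s^i/i!\le s^{j+1}/(j+1)!$. Add the two traces and minimize over $j$. ∎

Given pairs $(x_t^+,x_t^-)$, $t=1,\dots,n$, and independent uniform signs $\varepsilon_t$, let $A(\varepsilon)$ be the operator of the sample $(x_t^{\varepsilon_t})_t$. Let $\bar A$ be its mean over the signs.

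**Lemma 2.** *For fixed pairs and $L\ge2$,*

$$\Pr\{\bar A\not\preceq LA(\varepsilon)\}\le2ne^{-L/(16B)}.$$

*For a sample $S$ of $n$ independent draws from $P$ and $L\ge8(1+B)$,*

$$\Pr\{\mathbb EA_S\not\preceq LA_S\}\le4ne^{-L/(64B)}.$$

**Proof.** We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $p\times p$ matrices have norms at most $b$ and their sum has mean $I$, then the sum fails to dominate $I/2$ with probability at most $pe^{-1/(8b)}$.

Work in the span of the $2n$ features. Put $s=L/2$ and $H=\bar A+(s-1)I$. Apply the bound to $H^{-1/2}(A(\varepsilon)+(s-1)I)H^{-1/2}$ with $b=B/s$, cutting its deterministic part into small summands. Outside an event of the stated probability,

$$sA(\varepsilon)\succeq A(\varepsilon)+(s-1)I\succeq H/2\succeq\bar A/2.$$

For the second claim, we use the ghost sample of Vapnik and Chervonenkis (1971). Suppose that $\mu:=w^T(\mathbb EA_S)w>Lw^TA_Sw$ for some $w$. For an independent copy $S'$, the variable $w^TA_{S'}w$ has mean $\mu$ and variance at most $B|w|^2\mu\le B\mu^2/L$. It is therefore at least $\mu/2$ with probability at least $1/2$. In that case, $(A_S+A_{S'})/2\not\preceq(L/4)A_S$. Pair the points of $S$ and $S'$, and apply the first claim. ∎

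We also use a consequence of the Berry–Esseen theorem. If $Z$ is a sum of independent centered variables, each bounded in absolute value by $b$, then

$$\sup_t\Pr\{|Z-t|\le u\}\le C(u+b)/\sqrt{\operatorname{Var}Z}.\tag{2.5}$$

## 3 Coverage for an Arbitrary Distribution

**3.1 Reduction to Pairs.** Call a pair $(x,y)$ *ambiguous* for a sample $R$ if

$$q_{R+y}(x)>q_{R+y}(y)\quad\text{and}\quad q_{R+x}(y)>q_{R+x}(x).$$

Whichever of the two points joins the sample then has the smaller variance. Let $\pi$ be the probability of this event when $x$, $y$, and the $N-1$ points of $R$ are independent with law $P$.

**Lemma 3.** $M_N(P)\le1/(N+1)+\sqrt\pi$.

**Proof.** Among $x_0,\dots,x_N$, let $Z$ count the points rejected by the estimate built from the other $N$. Then $\mathbb EZ=(N+1)M_N(P)$. Any two rejected points are ambiguous for the remaining $N-1$, so $\mathbb EZ(Z-1)\le(N+1)N\pi$. Now use $Z\le1+\sqrt{Z(Z-1)}$ and Jensen's inequality. ∎

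**3.2 Correlations Between Pairs.** To bound $\pi$, we show that the other data points perturb the comparison between $x$ and $y$. Since $P$ is arbitrary, $x$ and $y$ may be arbitrarily close, and truncating $\phi$ with a small absolute error is not enough. The next proof uses a recurrence to approximate every plane $\operatorname{span}\{\phi(x),\phi(y)\}$ with bounded relative error.

Fix an integer $\nu=\nu(l)\ge2$ such that $\nu(\sqrt{a_{\nu-1}}+\sqrt{a_\nu})\le1/2$, and put

$$r=d^{2\nu}D^2.$$

For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Hilbert–Schmidt norm and inner product.

**Lemma 4.** *Let $A$ be as in lemma 1. Let $e_1,\dots,e_n$, $n\le N$, be operators of norm 1, each a multiple of*

$$A^{-1/2}\big(\phi(x)\phi(x)^T-\phi(y)\phi(y)^T\big)A^{-1/2}$$

*for some $x,y$ in the unit ball. Put $s_t=(\sum_{j\le t}\langle e_t,e_j\rangle^2)^{1/2}$. Then $\sum_t1/s_t\le C\sqrt{rN}$.*

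**Proof.** Given $x$ and $y$, let $p_k=\sum_{i=0}^{k-1}x^iy^{k-1-i}$. Then

$$x^\nu=p_\nu x-xyp_{\nu-1},\qquad y^\nu=p_\nu y-xyp_{\nu-1}.\tag{3.1}$$

Define an operator $T=T_{x,y}$ on $\mathcal H$ by

$$(Tz)_{j+\nu}=\sqrt{a_{j+\nu}/a_{j+1}}\;p_\nu z_{j+1}-\sqrt{a_{j+\nu}/a_j}\;xyp_{\nu-1}z_j,\qquad j\ge0,$$

with all other components zero. Since $a_{i+j}\le a_ia_j$ and $|p_k|\le k$, its operator norm is at most $1/2$. By equation 3.1, $Tw$ agrees with $w$ in all degrees at least $\nu$ whenever $w\in\operatorname{span}\{\phi(x),\phi(y)\}$.

Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue above 2. Let $W$ be spanned by the summand $\mathbb R$, the tensors of degree below $\nu$, and all vectors $T_{x,y}v$ with $v\in V$ and $x,y$ arbitrary. The operator $T_{x,y}$ is a polynomial of degree at most $\nu$ in $2d$ coordinates. Hence $\dim W\le Cd^\nu D$ by lemma 1.

For $w\in\operatorname{span}\{\phi(x),\phi(y)\}$ and $v\in V$, the vector $w-T(w-v)$ belongs to $W$. Therefore,

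$$\operatorname{dist}(A^{-1/2}w,A^{-1/2}W)^2\le\operatorname{dist}(w,W)^2\le\tfrac14\operatorname{dist}(w,V)^2\le\tfrac12|A^{-1/2}w|^2.$$

Let $\Pi$ be the orthogonal projection onto $A^{-1/2}W$. We have shown that $\Pi$ retains at least half the squared norm of every vector in the range of $e_t$. Since $e_t$ is symmetric,

$$\|\Pi e_t\Pi\|^2\ge\tfrac12\|e_t\Pi\|^2=\tfrac12\|\Pi e_t\|^2\ge\tfrac14.$$

The map $Q:e\mapsto\Pi e\Pi$ is an orthogonal projection of rank at most $Cr$. As in the bound of Welch (1974), the Cauchy–Schwarz inequality gives, for every index set $J$,

$$2\sum_{t\in J}s_t^2\ge\sum_{t,j\in J}\langle e_t,e_j\rangle^2=\Big\|\sum_{t\in J}e_t\otimes e_t\Big\|^2\ge\frac{(\sum_{t\in J}\|Qe_t\|^2)^2}{\operatorname{rank}Q}\ge\frac{c|J|^2}{r}.$$

Taking for $J$ the indices of the $i$ smallest values shows that the $i$th smallest $s_t$ is at least $c\sqrt{i/r}$. Summing the reciprocals proves the lemma. ∎

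**3.3 Generalization Bound.** We can now bound the missed mass without a margin.

**Theorem 1.** *For every $d\ge1$, $N\ge2$, and distribution $P$ on the unit ball,*

$$M_N(P)\le C(\ln N)^{3/2}\left(\frac{d^{2\nu}D^2}{N}\right)^{1/8}.\tag{3.2}$$

*Consequently, if $\eta>0$ is fixed, $d\to\infty$, and $\ln N\ge(1+\eta)\Lambda$, then $\sup_PM_N(P)\to0$.*

**Proof.** By enlarging $C$, we may assume that $N$ is large and $r\le N$. Draw $2N$ independent points, arrange them in pairs $(x_t^+,x_t^-)$, and select one point from each pair by signs $\varepsilon_t$. Call $t$ ambiguous if its pair is ambiguous for the other $N-1$ selected points. The expected number of ambiguous indices is $N\pi$. We bound this number with the pairs held fixed.

*Step 1: A necessary condition.* Put

$$\Delta_t=\phi(x_t^+)\phi(x_t^+)^T-\phi(x_t^-)\phi(x_t^-)^T,\qquad g_t(\varepsilon)=\operatorname{tr}(\Delta_tA(\varepsilon)^{-1}).$$

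Let $\varepsilon^{j\pm}$ be $\varepsilon$ with its $j$th sign set to $\pm$. The resolvent identity gives

$$g_t(\varepsilon^{j-})-g_t(\varepsilon^{j+})=\operatorname{tr}\big(\Delta_tA(\varepsilon^{j-})^{-1}\Delta_jA(\varepsilon^{j+})^{-1}\big).\tag{3.3}$$

Ambiguity means that $g_t(\varepsilon^{t+})<0<g_t(\varepsilon^{t-})$. It implies $\Delta_t\ne0$ and

$$|g_t(\varepsilon)|\le g_t(\varepsilon^{t-})-g_t(\varepsilon^{t+})\le(1+B)\|A(\varepsilon)^{-1/2}\Delta_tA(\varepsilon)^{-1/2}\|^2.\tag{3.4}$$

The last inequality holds because one of $A(\varepsilon^{t\pm})$ equals $A(\varepsilon)$ and the other dominates $A(\varepsilon)/(1+B)$.

*Step 2: Division by scale.* By lemma 2, for a suitable $L=C\ln N$, the event $\mathcal G=\{\bar A\preceq LA(\varepsilon)\}$ fails with probability at most $1/N$. Put $\beta_t=\|\bar A^{-1/2}\Delta_t\bar A^{-1/2}\|\le2B$. Divide the indices with $\beta_t>0$ into one small class, $\{\beta_t\le N^{-3}\}$, and at most $C\ln N$ dyadic classes, $\{\beta<\beta_t\le2\beta\}$.

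Fix a class $J$, and condition on the signs outside it. Let $A_J$ be the conditional mean of $A(\varepsilon)$. We always have $A(\varepsilon)\preceq2A_J$ and $A_J\preceq2\bar A$. We may assume that $\bar A\preceq2LA_J$, since otherwise $\mathcal G$ cannot occur. Set

$$\tilde\Delta_t=A_J^{-1/2}\Delta_tA_J^{-1/2},\qquad \Xi=\tfrac12\sum_{j\in J}\varepsilon_j\tilde\Delta_j.$$

Then

$$g_t=\operatorname{tr}(\tilde\Delta_t(I+\Xi)^{-1}),\qquad \beta_t/2\le\|\tilde\Delta_t\|\le2L\beta_t,$$

and $(I+\Xi)^{-1}\preceq2LI$ on $\mathcal G$. Order $J$ by decreasing $\|\tilde\Delta_t\|$, and define $s_t$ as in lemma 4, with $e_t=\tilde\Delta_t/\|\tilde\Delta_t\|$.

*Step 3: A dyadic class.* Expand

$$g_t=\operatorname{tr}\tilde\Delta_t-\tfrac12\sum_{j\in J}\varepsilon_j\langle\tilde\Delta_t,\tilde\Delta_j\rangle+\delta_t,\qquad\delta_t=\operatorname{tr}\big(\tilde\Delta_t\,\Xi(I+\Xi)^{-1}\Xi\big).$$

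The vectors $u_t^\pm=A_J^{-1/2}\phi(x_t^\pm)$ satisfy $\sum_{t\in J,\pm}u_t^\pm(u_t^\pm)^T\preceq2I$. On $\mathcal G$, therefore,

$$\sum_{t\in J}|\delta_t|\le2L\sum_{t\in J,\pm}|\Xi u_t^\pm|^2\le4L\|\Xi\|^2.$$

Also, $\mathbb E\|\Xi\|^2\le4L^2\beta^2N$. Put $\xi=(N/r)^{1/4}\ge1$. The expected number of $t\in J$ for which $\mathcal G$ holds and $|\delta_t|>\xi L^2\beta^2$ is thus at most $16LN/\xi$.

If $t$ is ambiguous on $\mathcal G$ and $|\delta_t|\le\xi L^2\beta^2$, equation 3.4 confines the linear term to a fixed interval of length $C\xi L^2\beta^2$. That term has summands bounded by $8L^2\beta^2$ and standard deviation at least $\beta^2s_t/8$. By equation 2.5, it falls in the interval with probability at most $C\xi L^2/s_t$. By lemma 4, the class contributes at most

$$16LN/\xi+C\xi L^2\sqrt{rN}\le CL^2N(r/N)^{1/4}.$$

*Step 4: The small class.* Here $\|\Xi\|\le L/N^2$ for every choice of the signs in $J$. For large $N$ and $t,j\in J$, equation 3.3 gives

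$$\left|\frac{g_t(\varepsilon^{j-})-g_t(\varepsilon^{j+})}{\|\tilde\Delta_t\|\|\tilde\Delta_j\|}-\langle e_t,e_j\rangle\right|\le\frac1{2N}.\tag{3.5}$$

In particular, an ambiguous $t$ has $|g_t|\le2\|\tilde\Delta_t\|^2$.

Fix $t$, and arrange the numbers $|\langle e_t,e_j\rangle|$, $j\le t$, as $1=\alpha_1\ge\alpha_2\ge\cdots$. Comparison with the harmonic series gives an $i$ with $i\alpha_i^2\ge s_t^2/(1+\ln N)$. Since $s_t\ge1$, we have $\alpha_i\ge1/N$.

Condition on all signs except those belonging to $\alpha_1,\dots,\alpha_i$. By equation 3.5, changing any one of these $i$ signs from $+$ to $-$ moves $g_t$ by at least $\alpha_i\|\tilde\Delta_t\|^2/2$, in a direction that does not depend on the other signs. After relabeling, $g_t$ is increasing on an $i$-dimensional cube. Each chain of this cube has at most $9/\alpha_i$ points with $|g_t|\le2\|\tilde\Delta_t\|^2$.

A subset of the cube that meets every chain in at most $p$ points has at most $p\binom{i}{\lfloor i/2\rfloor}\le p2^i/\sqrt i$ elements (Erdős, 1945). Hence $t$ is ambiguous with probability at most $9\sqrt{1+\ln N}/s_t$. By lemma 4, the small class contributes at most $C\sqrt{rN\ln N}$.

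*Step 5: Summation.* Adding the classes and the complement of $\mathcal G$ gives $\pi\le C(\ln N)^3(r/N)^{1/4}$. Lemma 3 now yields equation 3.2.

For the last assertion, equation 2.4 and $m!\ge(m/e)^m$ give

$$D^2/N\le Cd\,\big[e\sqrt{ld}\,(1/m+1/d)\big]^{2m}.$$

For large $d$, the hypothesis implies $m\ge(1+\eta/2)e\sqrt{ld}$, so the bracket is at most $(1+\eta/3)^{-1}$. Both $d$ and $\ln N$ are at most $Cm^2$. The right side of equation 3.2 therefore tends to 0. ∎

## 4 A Sharp Threshold on the Sphere

Let $P_d$ be the uniform distribution on the unit sphere. In this section, all points lie on the sphere, and all random points have law $P_d$. Put

$$n=N-1,\qquad A_*=I+n\,\mathbb E\phi(z)\phi(z)^T,\qquad u_x=A_*^{-1/2}\phi(x).$$

By rotational symmetry, neither $\tau=|u_x|^2$ nor $\Gamma=\mathbb E_z\langle u_x,u_z\rangle^4$ depends on $x$.

**4.1 Fourth Moments.** The constant $1/3$ in the threshold comes from the factor $9^m$, which appears in both directions in the next lemma.

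**Lemma 5.** *Let $d$ be large, $N\ge3$, and $\ln N\le2\Lambda$. Then*

$$c\max\{D/N,\ a_{m+1}\}\le\tau\le Ca_m,\tag{4.1}$$

$$\mathbb E\langle w,\phi(z)\rangle^4\le C9^mN^{-2}(w^TA_*w)^2\quad\text{for all }w\in\mathcal H,\tag{4.2}$$

$$\Gamma\ge c\,9^ma_m^2N^{-2}d^{-3}.\tag{4.3}$$

**Proof.** The hypothesis gives $m\le C\sqrt d$. On the sphere, $\langle\phi(x),\phi(z)\rangle=\kappa(x\cdot z)$, where $\kappa(t)=(v_0e^{l(t-1)}+v_1)/v_2$. By the Funk–Hecke and Rodrigues formulas (Müller, 1966), its eigenvalue on the spherical harmonics of degree $k$ is

$$\lambda_k=\frac{\mathbb E\,\kappa^{(k)}(t_k)}{d(d+2)\cdots(d+2k-2)},$$

where $t_k$ is one coordinate of a uniform unit vector in $\mathbb R^{d+2k}$. The multiplicity $b_k$ is at least $\binom{d+k-2}{k}$. Thus $\lambda_k\le C(l/d)^k$ for all $k$, and

$$\lambda_k\ge c(l/d)^k,\qquad b_k\ge c\,d^k/k!\qquad(k\le m+1).$$

In particular, $n\lambda_m\ge c$ and $n\lambda_{m+1}\le C$. Let $Y_k$ be the zonal harmonic of degree $k$ with unit $L^2$ norm, so that $Y_k(1)=\sqrt{b_k}$. The addition formula gives

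$$\langle u_x,u_z\rangle=\sum_k\frac{\lambda_k}{1+n\lambda_k}\sqrt{b_k}\,Y_k(x\cdot z).\tag{4.4}$$

At $z=x$, the terms $k=m$ and $k=m+1$ are at least $c\binom{d+m}{m}/N$ and $ca_{m+1}$, respectively. This proves the lower bound in equation 4.1. The upper bound follows from $n\tau=\operatorname{tr}(I-A_*^{-1})$, lemma 1, and equation 2.4.

Next, let $g$ be a standard gaussian vector. A homogeneous harmonic polynomial of degree $k$ is fixed by $\exp(-\nabla^2/2)$, which replaces each monomial by the corresponding product of monic Hermite polynomials. It therefore lies in the $k$th Hermite chaos, where the $L^4$ norm is at most $3^{k/2}$ times the $L^2$ norm (Nelson, 1973). The same inequality holds on the sphere, since $|g|$ is independent of $g/|g|$ and $\mathbb E|g|^{4k}\ge(\mathbb E|g|^{2k})^2$ (see also Duoandikoetxea, 1987).

Expand $f=\langle w,\phi(\cdot)\rangle$ into harmonics $f_k$. Mercer's expansion gives $w^TA_*w\ge\sum_k(\lambda_k^{-1}+n)\|f_k\|_2^2$. Hence

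$$\|f\|_4^2\le\Big(\sum_k3^{k/2}\|f_k\|_2\Big)^2\le(w^TA_*w)\sum_k3^k\min\{\lambda_k,1/n\}\le\frac{C3^m}{N}\,w^TA_*w,$$

where the last sum is split after $k=m$. This is equation 4.2.

Each term in equation 4.4 is a positive semidefinite kernel, and products of such kernels have nonnegative mean. In the fourth power, we may therefore retain only degree $m$:

$$\Gamma\ge cN^{-4}b_m^2\,\mathbb EY_m^4\ge c\,a_m^2N^{-2}d^{-2}\,\mathbb EY_m^4.$$

The harmonic polynomial $|g|^mY_m(g_1/|g|)$ has coefficient $\sqrt{b_m}$ on $g_1^m$. By its Hermite expansion, its conditional mean given $g_1$ is $\sqrt{b_m}\,\mathrm{He}_m(g_1)$. Jensen's inequality and the Hermite product formula give

$$\mathbb E|g|^{4m}\;\mathbb EY_m^4\ge b_m^2\,\mathbb E\,\mathrm{He}_m(g_1)^4=b_m^2\,m!^2\sum_{j=0}^m\binom mj^2\binom{2j}j.$$

Since $\binom{2j}{j}\ge4^j/(2m+1)$, the Cauchy–Schwarz inequality bounds the sum below by $9^m/((2m+1)(m+1))$. Also, $\mathbb E|g|^{4m}\le d^{2m}e^{4m^2/d}\le Cd^{2m}$. Thus $\mathbb EY_m^4\ge c9^m/d$, which proves equation 4.3. ∎

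The transition is governed by $\rho=Na_m^2/9^m$. By equation 2.4,

$$\frac{(ld/9)^m}{m!^2}\le\rho\le\frac dl\cdot\frac{(ld/9)^m}{m!^2}.\tag{4.5}$$

**4.2 Failure Below the Threshold.** We first show that a new point has larger variance than every training point.

**Theorem 2.** *Fix $0<\eta<1/3$. Let $d\to\infty$ and $N\to\infty$ with $\ln N\le(\frac13-\eta)\Lambda$. Under $P_d$,*

$$\Pr\{\sigma^2(x_0)>\theta+c(D/N)^2\}\to1.$$

*In particular, $M_N(P_d)\to1$.*

**Proof.** We begin by checking that $\rho$ grows faster than every power of $\ln N$. For large $d$, there are three cases.

- If $m=0$, then $\rho=N$.
- If $1\le m\le d^{1/4}$, equation 4.5 gives $\rho\ge(l\sqrt d/9)^m\ge N^{1/9}$.
- If $m>d^{1/4}$, then $\ln N\le m^2$ and $3m\le(1-\eta)e\sqrt{ld}$. The bound $m!\le e\sqrt m(m/e)^m$ gives $\rho\ge(1-\eta)^{-2m}/(e^2m)$.

Put $\zeta=3^m\tau(\ln N)^5/\sqrt N$. Equation 4.1 and $m\le\ln N$ give

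$$\zeta/\tau^2\le C(\ln N)^6/\sqrt\rho\to0.\tag{4.6}$$

It follows also that $N\tau\to\infty$.

We next prove concentration at scale $\zeta$. Fix $x$, let $S$ be a sample of size $N-1$ or $N$, and put $Z=q_S(x)$. Let $Z_i'$ be the value after the $i$th point is redrawn, and set

$$V^+=\sum_i\mathbb E[(Z-Z_i')_+^2\mid S].$$

The Efron–Stein inequality and its moment version (Boucheron, Bousquet, Lugosi, & Massart, 2005, theorem 2) state that

$$\operatorname{Var}Z\le\mathbb EV^+,\qquad\|(Z-\mathbb EZ)_+\|_p\le\sqrt{3p\|V^+\|_{p/2}}\quad(p\ge2).\tag{4.7}$$

Write $S-i$ for $S$ without its $i$th point, and put $w_i=A_{S-i}^{-1}\phi(x)$. By equation 2.3, $Z-Z_i'\le\langle w_i,\phi(z)\rangle^2$, where $z$ is the redrawn point.

Take $p=2\ln N$. By lemma 2, with a suitable $L=C(\ln N)^2$, we have $A_*\preceq LA_{S-i}$ except with probability $N^{-2p}$. When this comparison holds,

$$w_i^TA_*w_i\le Lq_{S-i}(x)\le L^2\tau.$$

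Equation 4.2 then bounds the $i$th term of $V^+$ by $C9^mL^4\tau^2/N^2$. That term is always at most $B^4$. Since $\tau\ge c/N$, the triangle inequality gives

$$\|V^+\|_{p/2}\le C9^mL^4\tau^2/N+B^4N^{-3}\le C\zeta^2/(\ln N)^2.$$

By equation 4.7 and Markov's inequality, for large $N$,

$$\Pr\{Z>\mathbb EZ+\zeta\}\le N^{-2},\qquad\Pr\{Z<\mathbb EZ-\zeta\}\le C/(\ln N)^2.\tag{4.8}$$

It remains to compare the means. Let $\mu$ and $\mu'$ be the means of $q_S(x)$ for sample sizes $N-1$ and $N$. They do not depend on $x$. Taking expectations in $q_S(x)\ge2\langle w,\phi(x)\rangle-w^TA_Sw$, with $w=A_*^{-1}\phi(x)$, gives $\mu\ge\tau$. For a sample of size $N$, equation 2.3 gives

$$\sum_i\big(q_{S-i}(x)-q_S(x)\big)\le(1+B)\sum_ih_S(x,x_i)^2\le(1+B)q_S(x).$$

Hence $\mu'\ge\mu-(1+B)\mu/N$.

Now let $S$ be the training sample. By equation 4.8 and a union bound, with probability tending to 1,

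$$q_S(x_0)\ge\mu'-\zeta,\qquad q_S(x_i)=F(q_{S-i}(x_i))\le F(\mu)+\zeta\quad(1\le i\le N).$$

On this event, equation 4.6 gives, for large $d$,

$$\frac{\sigma^2(x_0)-\theta}{v_2}\ge\frac{\mu^2}{1+B}-\frac{(1+B)\mu}{N}-2\zeta>\frac{\tau^2}{2(1+B)}.$$

Equation 4.1 completes the proof. ∎

**4.3 Coverage Above the Threshold.** The constant in theorem 2 is exact for this distribution.

**Theorem 3.** *Fix $\eta>0$. If $d\to\infty$ and $\ln N\ge(\frac13+\eta)\Lambda$, then $M_N(P_d)\to0$.*

**Proof.** By theorem 1, we may assume that $\ln N\le2\Lambda$. By lemma 3, it suffices to prove that $\pi\to0$.

Let $(x,y)$ be ambiguous for $R$, with $q_R(y)\ge q_R(x)$, say. Then

$$q_R(x)\ge q_{R+y}(x)>F(q_R(y))\ge q_R(y)-q_R(y)^2.$$

For a suitable $L=C\ln N$, lemma 2 gives $A_*\preceq LA_R$ with probability tending to 1. On this event, ambiguity implies $|q_R(x)-q_R(y)|\le L^2\tau^2$.

Put $\Xi=\sum_{z\in R}(u_zu_z^T-\mathbb Eu_zu_z^T)$, so that

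$$q_R(x)=\tau-u_x^T\Xi u_x+u_x^T\Xi(I+\Xi)^{-1}\Xi u_x.$$

Write $G(x,z)=\langle u_x,u_z\rangle^2\in[0,\tau^2]$. Since $n\,\mathbb Eu_zu_z^T\preceq I$, we have $\mathbb E_zG(x,z)\le\tau/n$ and

$$\mathbb E|\Xi u_x|^2\le n\tau\,\mathbb E_zG(x,z)\le\tau^2.$$

By Markov's inequality and $(I+\Xi)^{-1}\preceq LI$, the last term in the expansion lies in $[0,L^2\tau^2]$ with probability tending to 1. The same holds for $y$. Consequently,

$$\pi\le o(1)+\Pr\Big\{\Big|\sum_{z\in R}\big(G(x,z)-G(y,z)\big)\Big|\le2L^2\tau^2\Big\}.$$

Given $x$ and $y$, the summands are independent and centered, with variance $2\Gamma-2\mathbb E_z[G(x,z)G(y,z)]$. The last expectation is nonnegative. By lemma 5, its mean over $x$ and $y$ is at most $(\tau/n)^2\le Cd^39^{-m}\Gamma=o(\Gamma)$. The variance is therefore at least $\Gamma$ with probability tending to 1. Equations 2.5, 4.1, and 4.3 give

$$\pi\le o(1)+\frac{CL^2\tau^2}{\sqrt{n\Gamma}}\le o(1)+CL^2d^{3/2}\sqrt\rho.$$

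For large $d$, we have $3m\ge(1+\eta)e\sqrt{ld}$. Equation 4.5 then gives $\rho\le(d/l)(1+\eta)^{-2m}$, so $\pi\to0$. ∎

Theorems 1 and 2 together give the sample complexity.

**Corollary 1.** *Fix the hyperparameters and $0<\epsilon<1$. Let $N^*(d)$ be the least integer such that $M_N(P)\le\epsilon$ for every $N\ge N^*(d)$ and every $P$ on the unit ball of $\mathbb R^d$. As $d\to\infty$,*

$$\Big(\frac e3-o(1)\Big)\sqrt{ld}\,\ln d\le\ln N^*(d)\le(e+o(1))\sqrt{ld}\,\ln d.$$

## 5 Coverage with a Margin

We return to the event considered by Kim and Lee (2007). In the range of theorem 2, a margin smaller than $c(D/N)^2$ does not help. The next bound shows that this is the correct order.

**Theorem 4.** *For every $N\ge1$, $\gamma>0$, and distribution $P$ on the unit ball,*

$$\Pr\{\sigma^2(x_0)>\theta+2\gamma\}\le\frac1{N+1}+\frac{CD}{N\sqrt\gamma}.$$

**Proof.** We use the exchangeability argument of conformal prediction (Vovk, Gammerman, & Shafer, 2005). Let $S^+=S+x_0$ and $s_i=q_{S^+-i}(x_i)$. Except with probability at most $1/(N+1)$, some $j\ge1$ has $s_0\le s_j\le q_{S-j}(x_j)$. Equation 2.3 then gives

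$$F(s_0)\le\theta/v_2.\tag{5.1}$$

It follows that

$$\sigma^2(x_0)-\theta\le v_2(s_0-F(s_0))\le v_2(1+B)F(s_0)^2.$$

Moreover, $\sum_{i=0}^NF(s_i)=\operatorname{tr}(I-A_{S^+}^{-1})\le CD$ by lemma 1. Thus $\mathbb EF(s_0)\le CD/N$, and Markov's inequality finishes the proof. ∎

As $N\to\infty$, any margin with $\gamma N^2/D^2\to\infty$ therefore gives coverage tending to 1 for every distribution on the ball.

**Remarks.** (1) Equation 5.1 says that the level $\theta/(1-\theta/v_2)$, which is the largest leave-one-out variance, has expected missed mass at most $1/(N+1)$ in every dimension. The cost in corollary 1 is thus caused by the level in equation 1.1, and a closed-form correction removes it. This statement concerns coverage only, since a higher level may merge clusters. (2) The lower bound does not depend on $P_d$ being singular. For given $N$ and $d$, the event $\sigma^2(x_0)>\theta$ is open in the data, so the uniform distribution on a sufficiently thin shell has missed mass at least $M_N(P_d)-1/d$. (3) Fixing $l$ on the unit ball makes the length scale comparable to the diameter of the domain. Hyperparameters that vary with $d$ or $N$, or that are learned from the data, are not covered.

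## 6 Conclusion

For a fixed squared exponential covariance with positive noise, the support estimate of GP clustering needs $\exp(\Theta(\sqrt d\ln d))$ points to guarantee coverage for all distributions on the unit ball. On the sphere, it rejects almost all new points until $\ln N$ reaches $(e/3)\sqrt{ld}\,\ln d$ to leading order, and it accepts almost all of them afterward. Below that threshold, the margin needed to restore coverage is of order $(D/N)^2$.

We have not determined the leading constant in the worst case, which lies between $e/3$ and $e$. It remains open whether the sphere is asymptotically the hardest distribution. We also make no claim that the power $1/8$ in equation 3.2 is optimal.
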